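\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{model}[thm]{Model}
\newtheorem{corollary}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\SG}{\Sigma_{\mathrm{GMM}}}
\newcommand{\Vt}{V_{\mathrm{template}}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Structure from Noise: A Short Proof by Likelihood Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In cryo-electron microscopy and tomography, candidate particles are often selected by thresholding their correlation with a bank of templates. Balanov, Zabatani, and Bendory showed that this step can create structure from noise. If a Gaussian mixture is fitted by maximum likelihood to patches selected from spherically symmetric noise, then its centers, divided by the threshold, converge to the templates.

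Here, we give a short and elementary proof of this theorem. We compare the likelihood of the estimator with that of the scaled templates, and then bound one second moment. The proof uses fewer assumptions and gives an explicit almost-sure error bound. We also determine when the stated extension to correlated Gaussian noise is valid. It holds if all template scores have the same variance, and fails otherwise.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Cryo-electron microscopy (cryo-EM) and cryo-electron tomography (cryo-ET) recover a molecular structure by combining many noisy copies of it. These copies must first be located, a task known as particle picking. A common method, template matching, keeps the patches that correlate strongly with one of several reference images. Noise also passes this test occasionally, and the noise that passes is not typical noise.

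Balanov, Zabatani, and Bendory~\cite{BZB} made the resulting bias precise. Their main theorem concerns a Gaussian mixture model (GMM) fitted to patches picked from pure noise. It states that the maximum-likelihood centers reproduce the templates when the sample size, and then the threshold, tend to infinity. The selected patches are unlabeled, may be dependent, and do not follow the fitted model, so the estimator appears hard to analyze. This leads to the question addressed here:
\begin{quote}
\textit{How much must one know about the maximum-likelihood estimator to prove that it reproduces the templates?}
\end{quote}
It is enough to know that it fits the data at least as well as the scaled templates do.

\subsection{Earlier work on template bias and clustering}

\paragraph{Structure from noise.}
Aligning pure noise to a reference and averaging produces an image of the reference. This Einstein from Noise effect~\cite{Henderson} has been analyzed for cyclic shifts~\cite{BHB} and for orthogonal transformations~\cite{YL}. In particle picking the bias comes from selection instead of alignment. The only proof we know of the theorem on GMM centers is the original one~\cite[Appendices B.2--B.4]{BZB}. It computes the mean of the patches associated with each template. It then invokes the consistency theory of misspecified maximum likelihood to pass to a Kullback--Leibler minimizer. Finally, it locates this minimizer by expanding the population log-likelihood at high thresholds.

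\paragraph{Gaussian mixtures and $k$-means.}
We use two known ideas from clustering. First, the GMM objective is a smoothed $k$-means objective; see, for example, \cite{QZC} and \cite[Proposition 2.5]{SBB}. Second, a configuration of small $k$-means cost has a center near every large, tight cluster. Our Lemma~\ref{lem:compare} adapts the proof of this fact in Kumar and Kannan~\cite[Lemma 5.1]{KK}, who credit~\cite{KV}. For correlated noise we also exclude idle centers, in the spirit of Pollard's consistency proof for $k$-means~\cite{Pollard}. Clustering of observations above a high threshold has been studied in extreme value theory as well~\cite{JW}.

\paragraph{Tail moments.}
Our moment bound uses an integration by parts on circles. Related Stein-type identities and conditional covariance formulas for elliptical distributions appear in~\cite{LN,JP}. We prove the forms of all these facts that we need.

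\subsection{Main results and work structure}

Our main contribution is a short proof of \cite[Theorem 3.1]{BZB}, stated below in a stronger form as Theorem~\ref{thm:main}. The proof works with the sample likelihood directly. It needs no population maximizer, no uniform law of large numbers, and no asymptotic expansion. Its only external input is the ergodic theorem for mixing sequences.

The same comparison proves the extension to correlated Gaussian noise, \cite[Theorem 3.2]{BZB}, when the template scores have equal variances. That extension is stated in~\cite{BZB} without this condition, but Theorem~\ref{thm:gauss} shows that the condition is necessary.

Section~\ref{sec:prelim} sets up the problem and Section~\ref{sec:results} states the two theorems. Section~\ref{sec:applications} treats 3D reconstruction, and Section~\ref{sec:discussion} discusses the scope of the method. The proof of the main theorem is in Appendix~\ref{app:main}.

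\section{Preliminaries and problem formulation}\label{sec:prelim}

We recall the selection rule, the noise models, and the estimator of~\cite{BZB}. All norms are Euclidean.

\subsection{The template-matching selection}

Fix $L\ge2$ distinct unit vectors $x_0,\dots,x_{L-1}\in\R^d$, called templates. For a threshold $T>0$, let
\begin{align}
H_\ell\triangleq\{y\in\R^d:\langle y,x_\ell\rangle\ge T\},\qquad H\triangleq\bigcup_{\ell=0}^{L-1}H_\ell .
\end{align}
Among the candidate patches $y_0,\dots,y_{N-1}$, the selector keeps those that lie in $H$. We denote them by $z_0,\dots,z_{M-1}$. The half-spaces $H_\ell$ may overlap.

\subsection{Probabilistic models for the input patches}

In every model, $\{y_i\}$ is strictly stationary and ergodic, and $Y$ denotes a vector with the law of $y_0$. This covers i.i.d.\ sequences and all strictly stationary $\alpha$-mixing sequences~\cite{Bradley}. Birkhoff's ergodic theorem~\cite{Durrett} states that
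\begin{align}\label{eq:ergodic}
\frac1N\sum_{i=0}^{N-1}f(y_i)\xrightarrow[N\to\infty]{\mathrm{a.s.}}\E f(Y)\qquad\text{whenever }\E|f(Y)|<\infty .
\end{align}

\begin{model}[White Gaussian noise]\label{model:white}
The patches are i.i.d.\ with law $\mathcal N(0,\sigma^2I_d)$.
\end{model}

\begin{model}[Spherically symmetric noise]\label{model:sph}
The law of $Y$ is invariant under orthogonal maps, and $\E\|Y\|^2<\infty$. For a unit vector $u$, the score $U=\langle Y,u\rangle$ is unbounded and satisfies $\E[U\mid U\ge t]/t\to1$ as $t\to\infty$. Equivalently,
\begin{align}\label{eq:eps}
\varepsilon_T\triangleq\sup_{t\ge T}\frac{\E[U-t\mid U\ge t]}{t}\xrightarrow[T\to\infty]{}0 .
\end{align}
\end{model}

\begin{model}[Stationary Gaussian noise]\label{model:gauss}
The patches have marginal law $\mathcal N(0,\Sigma)$, with $\Sigma$ non-singular.
\end{model}

Each model contains the one with the same number in~\cite{BZB}. There, Model~\ref{model:sph} also requires a density, a moment of order greater than two, a mixing rate, and directional concentration of $Y/T$. We use none of these.

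Model~\ref{model:white} is a special case of Model~\ref{model:sph}. Indeed, let $Q$ be the standard normal upper tail. Shifting the variable of integration gives
\begin{align}\label{eq:Q}
Q(a+t)\le e^{-at-t^2/2}\,Q(a),\qquad a,t\ge0 .
\end{align}
Hence $\int_0^\infty Q(a+t)\,dt\le Q(a)/a$ for $a>0$, and so $\varepsilon_T\le\sigma^2/T^2$.

\subsection{The downstream reconstruction}

The fitted GMM has fixed weights $w_k\ge w_{\min}>0$ that sum to one, and a fixed non-singular covariance $\SG$. Up to an additive constant, the log-likelihood of the centers $\mu=(\mu_0,\dots,\mu_{L-1})$ is
\begin{align}\label{eq:lik}
\cL(\mu)\triangleq\sum_{i=0}^{M-1}\log\sum_{k=0}^{L-1}w_k\,\varphi(z_i-\mu_k),\qquad
\varphi(z)\triangleq e^{-z^\top\SG^{-1}z/2}.
\end{align}
A maximum-likelihood estimator $\hmu$ is any maximizer of $\cL$. One exists when $M\ge1$: projecting the centers onto the convex hull of the $z_i$, in the metric given by $\SG^{-1}$, does not decrease $\cL$, and this hull is compact.

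Let $\lambda$ be the largest eigenvalue of $\SG$, let $\kappa\ge1$ be its condition number, and put $c\triangleq2\lambda\log(1/w_{\min})$. Then
\begin{align}\label{eq:kernel}
e^{-\kappa\|z\|^2/(2\lambda)}\le\varphi(z)\le e^{-\|z\|^2/(2\lambda)} .
\end{align}

\section{Theoretical results}\label{sec:results}

Section~\ref{sec:sph} states the main theorem, and Section~\ref{sec:gauss} turns to correlated noise.

\subsection{Selection bias under spherically symmetric noise}\label{sec:sph}

Define
\begin{align}
\Delta\triangleq\min_{k\ne\ell}\|x_k-x_\ell\|,\qquad
\delta_T\triangleq2\sqrt{L\bigl(2\kappa d\,\varepsilon_T+c/T^2\bigr)} .
\end{align}
By~\eqref{eq:eps}, $\delta_T\to0$ as $T\to\infty$. For white Gaussian noise, $\delta_T=O(1/T)$. The following theorem is proved in Appendix~\ref{app:main}.

\begin{thm}[GMM centers reproduce the templates]\label{thm:main}
Let the patches follow Model~\ref{model:white} or Model~\ref{model:sph}. Let $\hmu$ be a maximum-likelihood estimator or, more generally, any estimator with $\cL(\hmu)\ge\cL(Tx_0,\dots,Tx_{L-1})$. Then the centers can be relabeled by a permutation $\pi$ so that, whenever $\delta_T<\Delta/2$,
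\begin{align}\label{eq:rate}
\limsup_{N\to\infty}\ \max_\ell\Bigl\|\frac{\hmu_{\pi(\ell)}}{T}-x_\ell\Bigr\|\le\delta_T\qquad\text{almost surely.}
\end{align}
In particular, for every $\ell$,
\begin{align}\label{eq:limit}
\lim_{T\to\infty}\lim_{N\to\infty}\frac{\hmu_{\pi(\ell)}}{T}=x_\ell\qquad\text{in probability.}
\end{align}
\end{thm}

The iterated limit in probability means that, for every $\eta>0$,
\begin{align*}
\lim_{T\to\infty}\lim_{N\to\infty}\P\bigl(\|\hmu_{\pi(\ell)}/T-x_\ell\|>\eta\bigr)=0 .
\end{align*}
The permutation depends on $\hmu$. It must, because with equal weights every relabeling of a maximizer is a maximizer. At a fixed threshold, \eqref{eq:rate} controls every limit point of the centers, and hence their limit when there is one. Appendix~\ref{app:inner} shows that a single deterministic limit need not exist.

\paragraph{The bias mechanism.}
A patch that passes the test for $x_\ell$ lies at mean squared distance $o(T^2)$ from $Tx_\ell$. The scaled templates therefore incur a loss of $o(T^2)$ per selected patch. By symmetry, each template accepts at least a fraction $1/L$ of the selected patches in the long run. Leaving one template without a nearby center would thus cost order $T^2$ per patch. So each of the $L$ templates receives one of the $L$ centers.

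\subsection{Selection bias under stationary Gaussian noise}\label{sec:gauss}

Under Model~\ref{model:gauss}, different templates may accept patches at very different rates. Define
\begin{align}
\sigma_\ell^2\triangleq x_\ell^\top\Sigma x_\ell,\qquad
v_\ell\triangleq\frac{\Sigma x_\ell}{\sigma_\ell^2},\qquad
D\triangleq\{\ell:\sigma_\ell=\max_j\sigma_j\}.
\end{align}
The next theorem, proved in Appendix~\ref{app:gauss}, shows that exactly the templates in $D$ attract centers.

\begin{thm}[GMM centers under stationary Gaussian noise]\label{thm:gauss}
Let the patches follow Model~\ref{model:gauss}, and let $\hmu$ be a maximum-likelihood estimator. There is a constant $C$, independent of $T$, such that for each $T>0$, almost surely for all large $N$:
\begin{enumerate}
\item Every point $Tv_\ell$ with $\ell\in D$ is within distance $C$ of some center.
\item Every center is within distance $C$ of some point $Tv_\ell$ with $\ell\in D$.
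\end{enumerate}
Consequently, the centers can be relabeled so that
\begin{align}\label{eq:limit-gauss}
\lim_{T\to\infty}\lim_{N\to\infty}\frac{\hmu_{\pi(\ell)}}{T}=v_\ell\qquad\text{in probability, for every }\ell,
\end{align}
if and only if $\sigma_0=\dots=\sigma_{L-1}$.
\end{thm}

\paragraph{Unequal score variances.}
In \cite[Theorem 3.2]{BZB}, the limit~\eqref{eq:limit-gauss} is asserted for all distinct unit templates. For a counterexample, let $\xi_t=\zeta_t+\zeta_{t+1}$ with $\zeta_t$ i.i.d.\ standard normal, and take $y_i=(\xi_i,\xi_{i+1})^\top$. This process has finite-range dependence, so it meets the mixing assumptions of~\cite{BZB}. With
\begin{align}
\Sigma=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad
x_0=\frac1{\sqrt2}\begin{pmatrix}1\\1\end{pmatrix},\qquad
x_1=\frac1{\sqrt2}\begin{pmatrix}1\\-1\end{pmatrix},
\end{align}
we have $\sigma_0^2=3$, $\sigma_1^2=1$, and $v_\ell=x_\ell$. By Theorem~\ref{thm:gauss}, both rescaled centers tend to $x_0$.

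The argument in~\cite{BZB} treats each template's share of the picks as a positive constant. For $\ell\notin D$, this share vanishes as $T$ grows. The formula for labeled class averages in~\cite[Proposition B.5]{BZB} is not affected. Neither is the correlated-noise experiment in~\cite[Appendix D.2]{BZB}, which also averages labeled patches.

\section{Applications to cryo-EM and cryo-ET}\label{sec:applications}

Theorem~\ref{thm:main} also applies to constrained estimators, provided that the scaled templates satisfy the constraint. An example is 3D reconstruction on a fixed grid of rotations $R_0,\dots,R_{L-1}$ with positive prior weights. A volume $V\in\R^{d_{\mathrm{vol}}}$ determines the centers through the linear map
\begin{align}
\Phi V\triangleq\bigl(\Pi(R_\ell\cdot V)\bigr)_{\ell=0}^{L-1},
\end{align}
where $\Pi$ is the tomographic projection in cryo-EM and the identity in cryo-ET. The templates are $(x_\ell)_\ell=\Phi\Vt$, and the estimator $\widehat V$ maximizes $\cL(\Phi V)$. We use the identifiability assumption of~\cite{BZB}.

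\begin{assum}\label{assum:id}
If $\Phi V_1$ and $\Phi V_2$ have the same set of entries, then $V_2=R\cdot V_1$ for some $R\in\mathsf{SO}(3)$.
\end{assum}

We then recover \cite[Corollary 4.2]{BZB}; the proof is in Appendix~\ref{app:3D}.

\begin{corollary}[The reconstructed volume reproduces the template]\label{cor:3D}
Let the patches follow Model~\ref{model:white} or Model~\ref{model:sph}, and let Assumption~\ref{assum:id} hold. Then there is a rotation $R$, which may depend on $\widehat V$, such that
\begin{align}
\lim_{T\to\infty}\lim_{N\to\infty}\bigl\|\widehat V/T-R\cdot\Vt\bigr\|=0\qquad\text{in probability.}
\end{align}
\end{corollary}

\section{Discussion and Outlook}\label{sec:discussion}

\paragraph{Iterative algorithms.}
Theorem~\ref{thm:main} does not require a global maximizer. Expectation-maximization never decreases the likelihood. If it is started at the scaled templates, the theorem therefore applies to its output after any number of iterations.

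\paragraph{Template normalization.}
Under correlated noise, one can equalize the score variances by using $x_\ell/\sigma_\ell$ in place of $x_\ell$. Appendix~\ref{app:cover} does not use the norms of the templates. It shows that the rescaled centers then converge to the $L$ distinct vectors $\Sigma x_\ell/\sigma_\ell$.

\paragraph{Future work.}
We have not treated finite-sample rates, which need a quantitative replacement for~\eqref{eq:ergodic}. Also, part~2 of Theorem~\ref{thm:gauss} uses the lower bound on the mixture weights that is assumed in~\cite{BZB}. It does not determine what happens to rarely matched templates when the weights are estimated freely.

\appendix
\section*{Appendix}

\paragraph{Appendix organization.}
Appendix~\ref{app:main} proves the main theorem and does not depend on the later appendices. Appendix~\ref{app:gauss} treats correlated Gaussian noise, Appendix~\ref{app:3D} treats 3D reconstruction, and Appendix~\ref{app:inner} gives the example mentioned after Theorem~\ref{thm:main}.

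\paragraph{Notations.}
We write $\dist(z,\mu)\triangleq\min_k\|z-\mu_k\|$, $t_+\triangleq\max(t,0)$, and $p_\ell\triangleq\P(Y\in H_\ell)$. In all three models $p_\ell>0$. A sum over $y_i\in A$ runs over the indices $i<N$ with $y_i\in A$.

\section{Spherically symmetric noise}\label{app:main}

\subsection{The likelihood comparison}

The first lemma holds under each of the three noise models.

\begin{lem}\label{lem:compare}
Fix $T>0$ and points $a=(a_0,\dots,a_{L-1})$ with $\E[\|Y-a_j\|^2\mid Y\in H_j]\le s$ for all $j$. Suppose that $\cL(\hmu)\ge\cL(a)$ for every $N$. If $p_\ell=\max_jp_j$, then almost surely
\begin{align}
\limsup_{N\to\infty}\dist(a_\ell,\hmu)^2\le4L(\kappa s+c).
\end{align}
\end{lem}

\begin{proof}
Let $\psi_\mu(z)\triangleq-2\lambda\log\sum_kw_k\varphi(z-\mu_k)$. The weighted average lies between $w_{\min}\max_k\varphi(z-\mu_k)$ and $\max_k\varphi(z-\mu_k)$. So~\eqref{eq:kernel} gives
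\begin{align}
\dist(z,\mu)^2\le\psi_\mu(z)\le\kappa\dist(z,\mu)^2+c .
\end{align}
Together with $\cL(\hmu)\ge\cL(a)$, this yields
\begin{align}
\sum_{y_i\in H}\dist(y_i,\hmu)^2\le\sum_{y_i\in H}\psi_{\hmu}(y_i)\le\sum_{y_i\in H}\psi_a(y_i)
\le\sum_{j=0}^{L-1}\sum_{y_i\in H_j}\bigl(\kappa\|y_i-a_j\|^2+c\bigr)\triangleq S_N .
\end{align}
Now sum the inequality $\dist(a_\ell,\hmu)^2\le2\|y_i-a_\ell\|^2+2\dist(y_i,\hmu)^2$ over $y_i\in H_\ell$ to get
\begin{align}
\#\{i<N:y_i\in H_\ell\}\cdot\dist(a_\ell,\hmu)^2\le4S_N .
\end{align}
Divide by $N$ and apply~\eqref{eq:ergodic}. The normalized count tends to $p_\ell$, and the limit of $S_N/N$ is at most $\sum_jp_j(\kappa s+c)\le Lp_\ell(\kappa s+c)$.
\end{proof}

\subsection{The second moment of a selected patch}

\begin{lem}\label{lem:moment}
Under Model~\ref{model:sph}, let $u$ be a unit vector and $U=\langle Y,u\rangle$. If $\varepsilon_T\le1/4$, then
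\begin{align}
\E\bigl[\|Y-Tu\|^2\bigm|U\ge T\bigr]\le2d\,\varepsilon_TT^2 .
\end{align}
\end{lem}

\begin{proof}
Let $b\triangleq\E[U(U-T)_+]$, which is finite.

\paragraph{Step 1: Each coordinate contributes at most $b$.}
Along $u$, we have $\E(U-T)_+^2\le b$. Let $W$ be the coordinate of $Y$ along a unit vector orthogonal to $u$. By symmetry, $(U,W)=(r\cos\theta,r\sin\theta)$ with $\theta$ uniform given $r$. For fixed $r$,
\begin{align}
\frac{d}{d\theta}\bigl[W(U-T)\bigr]=U(U-T)-W^2 .
\end{align}
The integral over the arc $\{\theta:U\ge T\}$ is zero, because $U=T$ at both endpoints. Averaging over $r$ gives $\E[W^2\mathbf 1_{\{U\ge T\}}]=b$. Summing over an orthonormal basis that contains $u$, we obtain
\begin{align}\label{eq:db}
\E\bigl[\|Y-Tu\|^2\mathbf 1_{\{U\ge T\}}\bigr]\le d\,b .
\end{align}

\paragraph{Step 2: Bounding $b$.}
By~\eqref{eq:eps}, $\E(U-t)_+\le\varepsilon_T\,t\,\P(U\ge t)$ for all $t\ge T$. Integrate this over $t\ge T$. Since $\int_T^Ut\,dt\le U(U-T)$ when $U\ge T$, we get $\frac12\E(U-T)_+^2\le\varepsilon_Tb$. Hence
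\begin{align}
b=\E(U-T)_+^2+T\,\E(U-T)_+\le2\varepsilon_Tb+\varepsilon_TT^2\,\P(U\ge T).
\end{align}
As $\varepsilon_T\le1/4$, it follows that $b\le2\varepsilon_TT^2\,\P(U\ge T)$. Substituting into~\eqref{eq:db} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\delta_T<\Delta/2$. Since $\Delta\le2$, this forces $\varepsilon_T\le1/4$. By symmetry, all $p_\ell$ are equal. By Lemma~\ref{lem:moment}, we may apply Lemma~\ref{lem:compare} to every $\ell$ with $a_j=Tx_j$ and $s=2d\varepsilon_TT^2$. This gives
\begin{align}
\limsup_{N\to\infty}\ \max_\ell\ \dist(x_\ell,\hmu/T)\le\delta_T\qquad\text{almost surely.}
\end{align}
So for large $N$, each of the $L$ disjoint open balls of radius $\Delta/2$ around the templates contains one of the $L$ rescaled centers, and therefore exactly one. Let $\pi(\ell)$ be the index of the center in the ball around $x_\ell$, and choose $\pi$ arbitrarily when some ball is empty. This proves~\eqref{eq:rate}. Given $\eta>0$, we have $\delta_T<\eta$ for all large $T$, and then $\P(\|\hmu_{\pi(\ell)}/T-x_\ell\|>\eta)\to0$ as $N\to\infty$. This proves~\eqref{eq:limit}.\qed

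\section{Stationary Gaussian noise}\label{app:gauss}

We prove Theorem~\ref{thm:gauss}. All constants in this appendix are independent of $T$ and $N$. We number the templates so that $0\in D$.

\subsection{Proof of part 1}\label{app:cover}

Fix $j$ and let $U=\langle Y,x_j\rangle$. Then $Y-Tv_j=(U-T)v_j+(Y-Uv_j)$. The Gaussian vector $Y-Uv_j$ is uncorrelated with $U$, hence independent of it. By~\eqref{eq:Q}, $\P(U-T\ge t\mid U\ge T)\le e^{-t^2/(2\sigma_j^2)}$ for $t\ge0$. Thus there is a constant $s$ such that
\begin{align}\label{eq:fourth}
\E\bigl[\|Y-Tv_j\|^4\bigm|Y\in H_j\bigr]\le s^2\qquad\text{for all }j\text{ and all }T>0 .
\end{align}
The corresponding second moments are at most $s$, and $p_\ell=Q(T/\sigma_\ell)$ is maximal for $\ell\in D$. Lemma~\ref{lem:compare} with $a_j=Tv_j$ now gives part~1, with the constant $B\triangleq1+2\sqrt{L(\kappa s+c)}$.\qed

\subsection{Proof of part 2}

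Let $\rho(z)\triangleq\min_{\ell\in D}\|z-Tv_\ell\|$, and let $Z$ have the law of $Y$ given $Y\in H$. We show that moving a center with large $\rho$ to $Tv_0$ would increase the likelihood.

\paragraph{Step 1: Two bounds that are uniform in $T$.}
Since $\P(Y\in H)\ge p_0$,
\begin{align}\label{eq:rho}
\E\rho(Z)^4\le\sum_j\frac{p_j}{p_0}\,\E\bigl[\rho(Y)^4\bigm|Y\in H_j\bigr]\le C_1 .
\end{align}
Indeed, the terms with $j\in D$ are at most $s^2$ by~\eqref{eq:fourth}. For $j\notin D$, the conditional moment is $O(1+T^4)$, while~\eqref{eq:Q} gives $p_j/p_0\le\exp(-\frac12T^2(\sigma_j^{-1}-\sigma_0^{-1})^2)$.

Next, $\P(Z\in H_0)\ge1/L$. Markov's inequality therefore gives $\|Z-Tv_0\|^2\le2s$ with probability at least $1/(2L)$. By~\eqref{eq:kernel},
\begin{align}\label{eq:gain}
\E\log\bigl(1+w_{\min}\varphi(Z-Tv_0)\bigr)\ge c_1\triangleq\frac1{2L}\log\bigl(1+w_{\min}e^{-\kappa s/\lambda}\bigr)>0 .
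\end{align}

\paragraph{Step 2: Moving a distant center.}
Let $N$ be large enough for part~1, and suppose that $\rho(\hmu_j)\ge K>B$ for some $j$. Put $g(z)\triangleq\sum_{k\ne j}w_k\varphi(z-\hmu_k)$. Each $Tv_\ell$ with $\ell\in D$ has a center within distance $B$, and this center is not $\hmu_j$. Also, $\|z-\hmu_j\|\ge(K-\rho(z))_+$. Thus
\begin{align}\label{eq:g}
w_{\min}e^{-\kappa(\rho(z)+B)^2/(2\lambda)}\le g(z)\le1,\qquad
\varphi(z-\hmu_j)\le e^{-(K-\rho(z))_+^2/(2\lambda)} .
\end{align}
If the $j$-th center is placed at $m$ and the others are kept, the log-likelihood equals
\begin{align*}
\sum_i\log g(z_i)+\sum_i\log\Bigl(1+\frac{w_j\varphi(z_i-m)}{g(z_i)}\Bigr).
\end{align*}
Its value at $m=Tv_0$ is at most its value at $m=\hmu_j$. By~\eqref{eq:g}, this implies
\begin{align}\label{eq:move}
\frac1M\sum_i\log\bigl(1+w_{\min}\varphi(z_i-Tv_0)\bigr)\le\frac1M\sum_ih_K(\rho(z_i)),
\end{align}
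where
\begin{align*}
h_K(r)\triangleq\log\Bigl(1+\frac1{w_{\min}}\exp\frac{\kappa(r+B)^2-(K-r)_+^2}{2\lambda}\Bigr).
\end{align*}

\paragraph{Step 3: Choosing $K$.}
We have $0\le h_K(r)\le C_2(1+r^2)$ with $C_2$ independent of $K$. Moreover, $h_K\to0$ uniformly on bounded intervals as $K\to\infty$. Hence $\sup_{r\ge0}h_K(r)/(1+r^4)\to0$. By~\eqref{eq:rho}, we can fix $K>B$ such that $\E h_K(\rho(Z))<c_1$ for all $T$.

Neither side of~\eqref{eq:move} involves $\hmu$ or $j$. By~\eqref{eq:ergodic} and~\eqref{eq:gain}, the left side has an almost-sure limit of at least $c_1$, and the right side has a smaller one. So~\eqref{eq:move} fails for all large $N$, and then every center has $\rho(\hmu_j)<K$. Both parts hold with $C=K$.\qed

\subsection{Proof of the equivalence}

The vectors $v_\ell$ are distinct. Indeed, $v_k=v_\ell$ makes $x_k$ a positive multiple of $x_\ell$, and both are unit vectors. If all $\sigma_\ell$ are equal, part~1 places a rescaled center within $C/T$ of every $v_\ell$. For large $T$ these $L$ balls are disjoint, which gives~\eqref{eq:limit-gauss}. Otherwise, pick $j\notin D$. Part~2 gives, almost surely,
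\begin{align}
\liminf_{N\to\infty}\dist(v_j,\hmu/T)\ge\min_{\ell\in D}\|v_j-v_\ell\|-\frac CT .
\end{align}
The right side has a positive limit as $T\to\infty$, so~\eqref{eq:limit-gauss} fails for every relabeling.\qed

\section{3D reconstruction}\label{app:3D}

\begin{proof}[Proof of Corollary~\ref{cor:3D}]
The volume $T\Vt$ is a competitor, so Theorem~\ref{thm:main} applies to $\hmu=\Phi\widehat V$. For large $T$, almost surely for all large $N$, the tuple $\Phi\widehat V/T$ is therefore within $2\sqrt L\,\delta_T$ of a reordering of $(x_\ell)_\ell$. There are finitely many reorderings, and those outside the range of $\Phi$ are at positive distance from it. So for large $T$ this reordering equals $\Phi V'$ for some $V'$. By Assumption~\ref{assum:id}, $V'=R\cdot\Vt$ for some rotation $R$. The same assumption with $V_1=0$ shows that $\Phi$ is injective. Hence $\|\widehat V/T-V'\|\le C\delta_T$ for a constant $C$ that depends only on $\Phi$.
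\end{proof}

\section{The centers at a fixed threshold}\label{app:inner}

We show that~\eqref{eq:rate} cannot in general be strengthened to convergence to a deterministic limit at fixed $T$. Take Model~\ref{model:white} with $d=1$, templates $\pm1$, $\SG=1$, weights $w_0\ne w_1$, and $T$ large. Suppose that all maximizers converge in probability, as unordered pairs, to one deterministic pair. By the symmetry $y\mapsto-y$, this pair is $\{a,-a\}$, and $a\ne0$ by Theorem~\ref{thm:main}.

Adding the two likelihood equations $\partial\cL/\partial\mu_k=0$ gives
\begin{align}
\frac1M\sum_iz_i=\frac1M\sum_i\frac{\sum_kw_k\varphi(z_i-\hmu_k)\,\hmu_k}{\sum_kw_k\varphi(z_i-\hmu_k)} .
\end{align}
On bounded sets of centers, the $i$-th term on the right is Lipschitz in $\hmu$ with constant $O(1+|z_i|)$, so we may pass to the limit. Let $Z$ have the law of $Y$ given $|Y|\ge T$, which is symmetric. For either order of the two centers, we obtain $\E\tanh(aZ+\beta)=0$ with $\beta=\frac12\log(w_0/w_1)\ne0$. This is impossible, because $\tanh(\beta+t)+\tanh(\beta-t)$ has the sign of $\beta$ for every $t$.

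\end{document}
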